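# Stability of stochastic gradient dynamics with dependent data under degenerate, discrete or data-generated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Langevin-type recursions with stationary data and a small step size have a unique limiting law, without any minorization condition. The additive noise may be discrete. It may act on only some coordinates, under a Kalman rank condition. It may also be produced by a hidden Markov component of the data instead of being injected. The update function must be dissipative, have a bounded and uniformly continuous derivative, and depend boundedly on that component. The remaining data are independent of that component and need only be ergodic with a moment condition. Conditionally on these data the convergence is exponential.

## 1. Stochastic gradient dynamics and its noise

Stochastic gradient Langevin dynamics [2] samples approximately from a density proportional to $e^{-U}$ by iterating
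$$\theta_{t+1}=\theta_t-\lambda H(\theta_t,Y_t)+\sqrt\lambda\,\xi_{t+1},$$
where $H(\theta,Y_t)$ estimates $\nabla U(\theta)$ from a data stream $Y$. For dependent data this is not a Markov chain. Rásonyi and Tikosi [1] showed that its law nevertheless converges when $Y$ is merely stationary.

Their proof needs the $\xi_t$ to be i.i.d., independent of the data, and to have a positive density on the whole space. Two copies of the algorithm can then be made to meet. This is impossible, in general, when the noise consists of finitely many random bits. The hypothesis also excludes momentum methods, which perturb only the velocity, and schemes whose fluctuations come from the data. We show that stability persists in all three situations, without convexity.

Let $(S_t)_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Given $S$, let the $Z_t$ be independent, the law of $Z_t$ depending only on $S_t$. Such hidden Markov processes include all i.i.d. sequences. Let $(Y_t)_{t\in\mathbb Z}$ be stationary and independent of $(S,Z)$. Both $Y$ and $Z$ take values in Polish spaces. For measurable $\mathbb R^d$-valued functions $H,\zeta$ and a constant $\theta_0\in\mathbb R^d$, consider
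$$\theta_{t+1}=\theta_t-\lambda H(\theta_t,Y_t,Z_t)+\sqrt\lambda\,\zeta(Z_t).\tag{1}$$
We assume $\mathbb E\zeta(Z_0)=0$ and $\mathbb E|\zeta(Z_0)|^2<\infty$, and set
$$\Gamma=\lim_{n\to\infty} n^{-1}\operatorname{Cov}\Big(\sum_{t=1}^n\zeta(Z_t)\Big).$$

We write $\mathscr L(X)$ for the law of $X$, $W_1$ for the Wasserstein distance and $B(x,r)$ for a Euclidean ball. The derivative in the space variable is $D$.

## 2. Main results

**Assumption 1.** There are $\Delta>0$ and a measurable $b\ge1$ such that
$$\langle H(\theta,y,z),\theta\rangle\ge\Delta|\theta|^2-b(y),\qquad |H(0,y,z)|^2\le b(y).$$

**Assumption 2.** There are $L\geq 1$ and a modulus of continuity $\omega$ such that $\|DH\|\le L$ and
$$\|DH(\theta,y,z)-DH(\theta',y,z)\|\le\omega(|\theta-\theta'|),\qquad |H(\theta,y,z)-H(\theta,y,z')|\le L.$$

**Assumption 3.** There is a matrix $M$ such that the range of $DH(\theta,y,z)-M$ is always contained in that of $\Gamma$, and $(\Gamma,M\Gamma,\dots,M^{d-1}\Gamma)$ has rank $d$.

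Assumption 3 is automatic when $\Gamma$ is invertible.

**Assumption 4.** Either $b(Y_0)$ is bounded, or $Y$ is ergodic and $\mathbb Eb(Y_0)<\infty$.

Let $\theta^{(t)}$ be the value at time $0$ of the recursion started from $\theta_0$ at time $-t$. It has the same law as $\theta_t$.

**Theorem 2.1.** *Under Assumptions 1–4 there are $c,\lambda_0>0$ such that the following hold for $0<\lambda\le\lambda_0$.*

*(a) $\mathscr L(\theta_t)$ converges in $W_1$ to a law $\mu_\lambda$ that does not depend on $\theta_0$.*

*(b) There are a random probability $\mu_\lambda^Y$ and a finite random variable $C_\lambda(Y)$ such that, almost surely, for all $t$ and $\theta_0$,*
$$W_1\big(\mathscr L(\theta^{(t)}\mid Y),\mu^Y_\lambda\big)\le C_\lambda(Y)(1+|\theta_0|^2)e^{-c\lambda t}.$$

*(c) If $b(Y_0)\le K$, then $W_1(\mathscr L(\theta_t),\mu_\lambda)\le C(1+|\theta_0|^2)e^{-c\lambda t}$. Here $C,c,\lambda_0$ do not depend on $\lambda$, and depend on $Y$ only through $K$.*

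**Theorem 2.2.** *Let Assumptions 1–4 hold and let $\eta>0$. For $\lambda$ small enough, $\mu_\lambda$ vanishes on every Borel set of Hausdorff dimension less than $d-\eta$.*

In particular, total variation cannot replace $W_1$: if $Y_t$ and $Z_t$ take finitely many values, then so does $\theta_t$, while $\mu_\lambda$ has no atoms.

The three assumptions of [1] imply Assumption 1 with an integrable $b(Y_0)$. That paper allows measurable $H$ and unbounded non-ergodic data, so Theorem 2.1 does not contain its result. Section 5.3 shows that measurability is no longer enough once the noise is discrete. Our constants come from compactness arguments and are not explicit.

The results for random environments in [1, 3, 4] rest on minorization. For homogeneous chains with general noise, Huang, Majka and Wang [5] obtain contraction when the law of the noise overlaps its small translates, which excludes discrete noise. Weak error analysis [6] shows that invariant laws of such schemes are close to that of the diffusion, but does not give uniqueness.

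The closest methods come from random dynamics. DeWitt and Dolgopyat [7] prove an essential spectral gap for i.i.d. volume-preserving diffeomorphisms of closed manifolds that expand covectors on average; see also [8, 9]. Bénard and Zhang [10] prove equidistribution near the volume-preserving regime. Our maps are dissipative and are not identically distributed. We assume nothing about their Lyapunov exponents or the irreducibility of their derivatives.

## 3. Random maps in a frozen environment

Put $n_\lambda=\lfloor1/\lambda\rfloor$. The $j$th *epoch* consists of the times $(j-1)n_\lambda\le t<jn_\lambda$. An *environment* is a choice of values for all the $Y_t$, and for $S$ at all multiples of $n_\lambda$.

Let $g_j$ be the composition of the steps (1) in epoch $j$. Given the environment, the random maps $g_j$ are independent. Let $P_jv(x)=\mathbb Ev(g_j(x))$ be their conditional transition operators.

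Let $\beta_j$ be the average of $b(Y_t)$ over epoch $j$. Fix $K\ge1$ and call the epoch *good* if $\beta_j\le K$, and *bad* otherwise. The *defect* $\mathcal D$ of a set of epochs is the sum of $\beta_j$ over its bad members.

**Theorem 3.1.** *Under Assumptions 1–3 there are $\varepsilon,c,C,\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, then in every environment in which epochs $1,\dots,n$ have defect at most $\varepsilon n$,*
$$W_1(\delta_xP_1\cdots P_n,\ \delta_{x'}P_1\cdots P_n)\le C(1+|x|^2+|x'|^2)e^{-cn}.$$

We first show that the limiting diffusions expand covectors (Section 4.2). This forces a point mass to spread out at exponentially small scales (Section 4.3). Spread-out laws are then forgotten exponentially fast (Section 4.4).

The plan of gaining dimension before applying a spectral estimate goes back to [11]. Averaging entropy over scales is in the spirit of [12], and submodularity is used for dimension estimates in [13]. Section 4.2 draws on the invariant subspaces of [14] and the link between entropy and volume contraction in [15]. Section 4.4 adapts the estimate of [7] and the perturbation argument of [16].

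## 4. Proofs

Until the proof of Theorem 2.1 the environment is frozen. Constants $c,C$ depend only on $K$, the law of the noise and the quantities in Assumptions 1–3. Constants $C_T$ may also depend on an integer $T$, and so may the threshold in "for small $\lambda$". All bounds are uniform in the environment.

### 4.1. Limiting flows

A *$T$-block* is a composition $G$ of $T$ consecutive maps $g_j$. It is *good* if all its epochs are. We write $Pv(x)=\mathbb Ev(G(x))$. If $\lambda L\le1/2$, then $G$ is an orientation-preserving $C^1$ diffeomorphism with
$$\|DG\|,\ \|(DG)^{-1}\|\le e^{2LT},\tag{2}$$
and $DG$ has a modulus of continuity depending only on $T$.

Let $w$ be the path of partial sums of $\sqrt\lambda\zeta(Z_t)$ over an epoch, with time scaled by $\lambda$. Without conditioning, the martingale–coboundary decomposition gives $\mathbb E\sup|w|^2\le C$ and $w\Rightarrow BW$. Here $B=\Gamma^{1/2}$ and $W$ is a standard Brownian motion.

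Both facts survive conditioning on the two end states of $S$. Indeed, the conditioning event has probability at least $c$. The first and last $\sqrt{n_\lambda}$ steps are negligible, and the remaining steps are asymptotically independent of the end states.

For small $\lambda$,
$$|x-\lambda H(x,y,z)|^2\le(1-\lambda\Delta)|x|^2+4\lambda b(y).\tag{3}$$
By Gronwall's lemma, the noise changes a trajectory by at most $C\sup|w|$ within an epoch. Hence, with $\rho=e^{-\Delta/3}$ and $\mathcal D$ the defect of $G$,
$$\|g_j(x)\|_{L^2}\le\rho|x|+C\sqrt{\beta_j},\qquad \|G(x)\|_{L^2}\le\rho^T|x|+C\sqrt{1+\mathcal D}.\tag{4}$$

Let $\mathcal H$ be the set of $C^1$ vector fields $h$ with $h(0)=0$ whose derivatives satisfy the conditions on $DH$ in Assumptions 2 and 3. It is convex, and compact in $C^1_{\rm loc}$. Let $\mathcal B$ be the set of pairs $\mathbf h=(h,a)$ such that

- $h:[0,\infty)\to\mathcal H$ is measurable;
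- $a_0=0$ and $|a_t-a_s|\le2\sqrt{K|t-s|}$ for $|t-s|\le1$.

Give $\mathcal B$ the topology of locally uniform convergence of $a_t$, $\int_0^th_s(x)ds$ and $\int_0^tDh_s(x)ds$. By the Arzelà–Ascoli theorem and convexity, $\mathcal B$ is compact and metrizable. The time shifts $\sigma_t$ act continuously on it.

Define a flow by
$$\varphi_{s,t}(x)=x-\int_s^th_u(\varphi_{s,u}(x))\,du-(a_t-a_s)+B(W_t-W_s).$$
Write $\varphi_t=\varphi_{0,t}$, and $\varphi^0$ for the flow with $W=0$. By Gronwall's lemma, $\varphi_t$ depends continuously in $C^1_{\rm loc}$ on $\mathbf h$ and the noise path. For the same reason, Euler schemes converge in $C^1_{\rm loc}$ when their drifts and noise paths converge.

Let $\mathcal B_*$ be the compact shift-invariant set of those $\mathbf h$ for which
$$|\varphi^0_{s,t}(x)|\le e^{-\Delta(t-s)/2}|x|+4\sqrt K\qquad(0\le t-s\le1).$$
On $\mathcal B_*$ we have $\|\varphi_t(x)\|_{L^2}\le e^{-\Delta t/2}|x|+C$.

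**Lemma 4.1.** *Let $G_j$ be good $T$-blocks with step sizes $\lambda_j\to0$, and let $x_j\in\mathbb R^d$ be arbitrary. Along a subsequence, in law in $C^1_{\rm loc}$:*

*(a) $G_j\to\varphi_T$ for some $\mathbf h\in\mathcal B_*$.*

*(b) $\tilde G_j:=G_j(x_j+\cdot)-\bar x_j\to\varphi_T$ for some $\mathbf h\in\mathcal B$. Here the $\bar x_j$ are deterministic, $|\bar x_j|\le\rho^T|x_j|+C$, and $\mathbb E|\tilde G_j(0)|^2\le C_T$.*

*Proof.* Let $\bar H(x,y)$ be the unconditional mean of $H(x,y,Z_0)$. At deterministic points, the variables $H-\bar H$ and $DH-D\bar H$ are bounded. Without conditioning on $S$, they are centred and their covariances decay exponentially. So $\lambda$ times their partial sums tends to zero in probability, also after conditioning. By equicontinuity this holds locally uniformly.

For (a), put $H(\cdot,Y_t,Z_t)-H(0,Y_t,Z_t)$ into $h$ and the sums of $\lambda H(0,Y_t,Z_t)$ into $a$. The averaged pairs converge along a subsequence, and the random pairs have the same limit. Extended periodically, this limit lies in $\mathcal B_*$ by (3). Now apply the invariance principle and the convergence of Euler schemes.

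For (b), first subtract the noiseless trajectory of $\bar H$ started at $x_j$, and let $\bar x_j$ be its endpoint. The same argument applies, with limit $a=0$. The two bounds follow from (3) and Gronwall's lemma. ∎

**Lemma 4.2.** *Let $\mathbf h\in\mathcal B$.*

*(a) For $s<t$, the law of $\varphi_{s,t}(x)$ is equivalent to Lebesgue measure.*

*(b) The density of $\varphi_1(x)$ at $y$ is at most $C\exp(-c|y-\varphi_1^0(x)|^2)$.*

*(c) If $\mathbf h\in\mathcal B_*$ and $|v(y)|\le1+|y|$, then $|\mathbb Ev(\varphi_T(x))-\mathbb Ev(\varphi_T(0))|\le Ce^{-cT}(1+|x|)$.*

*(d) There is a rational $\delta>0$, independent of $\mathbf h$, with the following property. For each unit vector $p$ there is a standard Gaussian linear functional $\mathcal N$ of $W|_{[0,\delta]}$ such that $\mathbb E[\mathcal N\langle p,\varphi_\delta(x)\rangle]\ge c$ for all $x$.*

*Proof.* Assumption 3 gives $h_s(x+z)-h_s(x)=Mz+Bn_s(x,z)$ with $|n_s|\le C|z|$. By the rank condition, we can solve $\dot z=-Mz+Bu$ with any prescribed values $z(0)=z_0$, $z(t)=z_1$, and with $|u|+|z|\le C_t(|z_0|+|z_1|)$.

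The process $\varphi_s(x)+z(s)$ solves the flow equation driven by $W+\int(u+n)$. Girsanov's theorem gives
$$\mathbb Ev(\varphi_t(x+z_0))=\mathbb E[\mathcal R\,v(\varphi_t(x)+z_1)],\qquad \mathcal R>0,\quad \mathbb E\mathcal R^2\le e^{C_t(|z_0|^2+|z_1|^2)}.\tag{5}$$

(a) Taking $z_0=0$ shows that the null sets of the law are translation invariant.

(b) Take $t=1/2$, $z_0=0$, and $v$ supported in a unit cube $Q$. Apply Cauchy–Schwarz in (5), square, and integrate over $|z_1|\le1$. Since $|\varphi_t(x)-\varphi^0_t(x)|\le C\sup_{s\le t}|W_s|$, the density $p_x$ of $\varphi_{1/2}(x)$ satisfies
$$\|p_x\|_{L^2(Q)}\le C\exp\big(-c\operatorname{dist}(Q,\varphi^0_{1/2}(x))^2\big).$$
The inverse flow solves an equation of the same form, with $-M$ in place of $M$. So the density $\check p_y$ of $\varphi_{1/2,1}^{-1}(y)$ obeys the same bound around $(\varphi^0_{1/2,1})^{-1}(y)$. Jacobians are bounded, so the density of $\varphi_1(x)$ at $y$ is at most $C\int p_x\check p_y$. Apply Cauchy–Schwarz on each cube and sum.

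(c) Taking $z_1=0$ shows that, for $x,x'$ in any fixed ball, the laws of $\varphi_1(x)$ and $\varphi_1(x')$ have a common part of mass bounded below. Also $\mathbb E|\varphi_1(x)|\le e^{-\Delta/2}|x|+C$. As in Harris' theorem [17], maximal coupling therefore contracts the cost $1_{x\ne x'}(2+\alpha|x|+\alpha|x'|)$ by a fixed factor when $\alpha$ is small. Iterate.

(d) Put $k(s)=Be^{-(\delta-s)M^\top}p$, with norm $\|k\|$ in $L^2(0,\delta)$. Replacing $W$ by $W+\epsilon\int k$ changes the trajectory by some $z$ with $|z|\le C\epsilon\sqrt\delta\|k\|$. For small $\delta$, variation of constants gives
$$\langle p,z(\delta)\rangle=\int_0^\delta\langle k,\epsilon k-n\rangle\,ds\ge\epsilon(1-C\delta)\|k\|^2\ge\epsilon\|k\|^2/2.$$
Let $\mathcal N=\|k\|^{-1}\int\langle k,dW\rangle$. Differentiating the Cameron–Martin formula at $\epsilon=0$ gives $\mathbb E[\mathcal N\langle p,\varphi_\delta(x)\rangle]\ge\|k\|/2$. The rank condition bounds $\|k\|$ below. ∎

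For $f\ge0$ define
$$\|f\|_*=\sup_x\ (1+|x|)^{-1}\int_{B(x,1)}f.$$
In the next lemma it is essential that $C$ does not depend on $T$.

**Lemma 4.3.** *For small $\lambda$, every good $T$-block satisfies, for all $x,y$ and $f\ge0$,*
$$\mathbb E\big[1_{B(x,3)}(G^{-1}y)\det D(G^{-1})(y)\big]\le C,\qquad \int_{B(x,3)}Pf\le C(1+\rho^T|x|)\|f\|_*.$$

*Proof.* It suffices to prove the bounds for large $j$ along any subsequence as in Lemma 4.1(b). Take a continuous $\psi$ with $1_{B(0,3)}\le\psi\le1_{B(0,4)}$, and put
$$q_j(y)=\mathbb E\big[\psi(\tilde G_j^{-1}y)\det D(\tilde G_j^{-1})(y)\big].$$
Define $q$ in the same way from $\varphi_T$. Then $q$ is continuous and $q_j\to q$ locally uniformly.

The integrand is at most $C_T$ and vanishes unless $|y-\tilde G_j(0)|\le C_T$. With $Q_k=k+[0,1]^d$, the second moment bound on $\tilde G_j(0)$ therefore gives
$$\sum_{k\in\mathbb Z^d}(1+|k|)\sup_{Q_k}|q_j-q|\to0.$$

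Apply Lemma 4.2(b) to the last unit of time. It gives $q\le C$, which proves the first bound. It also gives, for every $\bar x$,
$$\sum_k(1+|\bar x+k|)\sup_{Q_k}q\le C\int(1+|\bar x+y|)q(y)\,dy.$$
The same inequality thus holds for $q_j$ and $\bar x_j$, up to an error $o(1)(1+|\bar x_j|)$. By (4), its right side is at most $C(1+\rho^T|x_j|)$. This proves the second bound. ∎

### 4.2. Expansion of covectors

For an invertible matrix $A$ put $\Sigma(A)=A^{-1}A^{-\top}$, so that $\langle p,\Sigma(A)p\rangle=|A^{-\top}p|^2$. Write $\Sigma_t(x)=\Sigma(D\varphi_t(x))$ and $\Sigma_G(x)=\Sigma(DG(x))$.

Call a function $\Psi$ on positive definite matrices *submodular* if, for every positive semidefinite $\Theta$, the increment $\Psi(\Sigma+\Theta)-\Psi(\Sigma)$ is non-negative and non-increasing in $\Sigma$. Let $\mathcal C$ be the set of submodular functions satisfying
$$\Psi(I)=0,\qquad\Psi(t\Sigma)=\Psi(\Sigma)+\log t.$$
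These functions are equicontinuous, so $\mathcal C$ is compact under locally uniform convergence.

For a $k$-dimensional subspace $F$, let $\Sigma|F$ be the restricted quadratic form. Then $\Psi_F(\Sigma)=k^{-1}\log\det(\Sigma|F)$ belongs to $\mathcal C$. Other members will arise from entropy in Section 4.3.

**Proposition 4.4.** *There are $\chi>0$ and $T_0$ such that*
$$\mathbb E\Psi(\Sigma_T(x))\ge\chi T-|x|^2$$
*for all $T\ge T_0$, $\mathbf h\in\mathcal B_*$, $x\in\mathbb R^d$ and $\Psi\in\mathcal C$.*

*Proof. Step 1: invariant measures.* Invertible matrices act on $\mathcal C$ by
$$(A\Psi)(\Sigma)=\Psi(A^{-1}\Sigma A^{-\top})-\Psi(\Sigma(A)).$$
We have $A\Psi_F=\Psi_{A^{-\top}F}$ and
$$\Psi(\Sigma(A'A))=\Psi(\Sigma(A))+(A\Psi)(\Sigma(A')).\tag{6}$$

For a compact invariant set $\mathcal K\subset\mathcal C$, the process $(\sigma_t\mathbf h,\varphi_t(x),D\varphi_t(x)\Psi)$ is Feller on $\mathcal B_*\times\mathbb R^d\times\mathcal K$. Its invariant laws $\nu$ have uniformly bounded second moments, so they form a compact set. Put
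$$\gamma(\mathcal K)=\min_\nu\int\mathbb E\Psi(\Sigma_1(x))\,d\nu.$$

Suppose $t_j\to\infty$ and the initial points satisfy $|x_j|^2=O(t_j)$. The expected occupation measures are then tight, and their limits are invariant. By (6),
$$\liminf_j\ t_j^{-1}\mathbb E\Psi_j(\Sigma_{t_j}(x_j))\ge\gamma(\mathcal K).\tag{7}$$
For a minimizing $\nu$, the ergodic theorem and (7) give
$$t^{-1}\mathbb E\Psi(\Sigma_t(x))\to\gamma(\mathcal K)\qquad\nu\text{-a.e.}\tag{8}$$

Since $|\Psi(\Sigma_t)|\le2Lt$, the proposition is trivial when $|x|^2\ge(\chi+2L)T$. By (7), it remains to prove $\gamma(\mathcal C)>0$ and take $\chi=\gamma(\mathcal C)/2$.

*Step 2: subspaces.* Let $\chi_0=0$ and $\chi_k=k\,\gamma(\{\Psi_F:\dim F=k\})$. We claim that $\chi_k>0$ for all $k\ge1$. Otherwise, let $k$ be the largest index minimizing $\chi_k$. Then $k\ge1$ and $\chi_k\le0$.

Let $\mathcal G$ be the Borel set of triples $(\mathbf h,x,F)$, with $\dim F=k$, for which $t^{-1}\mathbb E\log\det(\Sigma_t(x)|F)\to\chi_k$. The Hadamard–Fischer inequality states that
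$$\det(\Sigma|F+F')\det(\Sigma|F\cap F')\le C_{F,F'}\det(\Sigma|F)\det(\Sigma|F').$$
If distinct $F,F'$ occurred in $\mathcal G$ over the same $(\mathbf h,x)$, then (7) would give $\chi_{\dim(F+F')}+\chi_{\dim(F\cap F')}\le2\chi_k$. This contradicts the choice of $k$. Hence $\mathcal G$ is the graph of a measurable function.

By (8), we can choose an initial point from which the process almost surely lies in $\mathcal G$ at all rational times. At these times $F_t:=D\varphi_t(x)^{-\top}F$ equals $u_t(\varphi_t(x))$ for a deterministic measurable function $u_t$.

Identify subspaces with orthogonal projections. Since $\|Dh\|\le L$, we have $\|F_t-F_s\|\le C(t-s)$. For rational $0<s<t$, Lemma 4.2(a) then gives
$$\|u_t(y)-u_s(y')\|\le C(t-s)\quad\text{for Lebesgue-a.e. }(y,y').$$
Letting $s\uparrow t$ shows that $u_t$ is a.e. constant. Thus $F_t$ is deterministic for rational $t>0$.

By independence of increments and continuity, almost surely $D\varphi_{s,t}(y)F_s^\perp=F_t^\perp$ for all $y$. Let $\Pi_t$ project onto $F_t$. It follows that $\Pi_t\varphi_{s,t}=\psi_{s,t}\Pi_s$ for a random diffeomorphism $\psi_{s,t}:F_s\to F_t$, and
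$$\det\big(\Sigma(D\varphi_{s,t})|F_s\big)=|\det D\psi_{s,t}|^{-2}.$$

Let $U_1$ be an independent standard Gaussian vector and put $U_t=\varphi_{1,t}(U_1)$. The $U_t$ have bounded second moments, so the differential entropies $e_t$ of $\Pi_tU_t$ in $F_t$ are bounded above. Conditioning on the Brownian increments over $[t,t+\delta]$ gives
$$e_{t+\delta}=e_t+\mathbb E\log|\det D\psi_{t,t+\delta}(\Pi_tU_t)|+I_t,$$
where $I_t$ is the mutual information between these increments and $\Pi_{t+\delta}U_{t+\delta}$.

By Lemma 4.2(d), a coordinate of the latter vector has correlation at least $c$ with a Gaussian functional of the increments. Gaussian laws maximize entropy at given variance, so $I_t\ge-\frac12\log(1-c^2)$. Summing over $t\in1+\delta\mathbb N$ yields
$$\mathbb E\log\det\big(\Sigma(D\varphi_{1,t}(U_1))|F_1\big)\ge ct-C.$$
But $(\sigma_1\mathbf h,y,F_1)\in\mathcal G$ for a.e. $y$. By bounded convergence, the left side divided by $t$ tends to $\chi_k\le0$. This contradiction proves the claim.

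*Step 3: a flag attached to $\Psi$.* Fix $\Psi\in\mathcal C$. For a subspace $V$, let $\Pi_V^\perp$ project onto $V^\perp$ and put
$$u_V(t)=\Psi(I+\Pi_V^\perp)-\Psi(e^{-t}I+\Pi_V^\perp).$$
Replacing $\Pi_V^\perp$ by $e^{-t}\Pi_V^\perp$ can only increase the increment $u_V(t+s)-u_V(t)$. By homogeneity, $u_V$ is therefore subadditive. Hence
$$\phi(V)=\lim_{t\to\infty} u_V(t)/t=\inf_{t>0} u_V(t)/t$$
exists and is upper semicontinuous on each Grassmannian. It increases with $V$, and $\phi(0)=0$, $\phi(\mathbb R^d)=1$.

The limit is unchanged if $\Pi_V^\perp$ is replaced by any positive semidefinite matrix with kernel $V$. Apply submodularity at $e^{-t}I+\Pi^\perp_{V+V'}$, with increments $\Pi_V^\perp-\Pi^\perp_{V+V'}$ and $\Pi_{V'}^\perp-\Pi^\perp_{V+V'}$. This gives
$$\phi(V)+\phi(V')\le\phi(V+V')+\phi(V\cap V').\tag{9}$$

We use the Harder–Narasimhan construction. Start with $F_0=0$. Until $\mathbb R^d$ is reached, choose $F_j\supsetneq F_{j-1}$ to maximize
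$$m_j=\frac{\phi(F_j)-\phi(F_{j-1})}{\dim F_j-\dim F_{j-1}}.$$
The $m_j$ are non-negative and non-increasing. Put $a_j=m_j-m_{j+1}$, the slope after the last being zero. Then $\sum_j a_j\dim F_j=1$. By (9),
$$\phi(V\cap F_j)-\phi(V\cap F_{j-1})\le\phi\big((V\cap F_j)+F_{j-1}\big)-\phi(F_{j-1})\le m_j\dim\frac{V\cap F_j}{V\cap F_{j-1}}.$$
Summing over $j$, we obtain
$$\phi(V)\le\sum_ja_j\dim(V\cap F_j)\quad\text{for every }V.\tag{10}$$

*Step 4: reduction to subspaces.* Take a typical point $(\mathbf h,x,\Psi)$ for a measure attaining $\gamma(\mathcal C)$. By Oseledets' theorem, almost surely there are a flag $0=V_0\subsetneq\dots\subsetneq V_r=\mathbb R^d$ and numbers $\ell_1<\dots<\ell_r$ such that
$$e^{-o(n)}\Xi_0\le\Sigma_n(x)\le e^{o(n)}\Xi_0,\qquad\text{where }\ \Xi_i=\sum_{j>i}e^{\ell_jn}\Pi^\perp_{V_{j-1}}.$$
In particular, for every subspace $F$,
$$n^{-1}\log\det(\Sigma_n|F)\to\ell_r\dim F-\sum_{1\le i<r}(\ell_{i+1}-\ell_i)\dim(V_i\cap F).\tag{11}$$

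For $1\le i<r$ we have $\Xi_i\ge\Xi_{i+1}$ and $\Xi_i\ge e^{\ell_{i+1}n}\Pi^\perp_{V_i}$. Submodularity gives
$$\Psi(e^{\ell_{i+1}n}I+\Xi_{i+1})-\Psi(e^{\ell_in}I+\Xi_i)\le u_{V_i}\big((\ell_{i+1}-\ell_i)n\big).$$
Sum over $i$ and use (10) and (11):
$$\liminf_n\frac{\Psi(\Sigma_n)}n\ge\ell_r-\sum_{1\le i<r}(\ell_{i+1}-\ell_i)\phi(V_i)\ge\sum_ja_j\lim_n\frac{\log\det(\Sigma_n|F_j)}n.$$
The $F_j$ and $a_j$ depend only on $\Psi$. Taking expectations and using (7), (8) and Step 2 gives $\gamma(\mathcal C)\ge\sum_ja_j\chi_{\dim F_j}>0$. ∎

### 4.3. Growth of entropy

We write $\mathsf H$ for Shannon entropy, $\mathsf I$ for mutual information and $\mathrm{KL}$ for relative entropy. For a square integrable random vector $U$, let $\mathcal E_U(\Sigma)$ be the differential entropy of $U+\Sigma^{1/2}\mathcal N$, where $\mathcal N$ is an independent standard Gaussian vector.

The data processing inequality shows that $\mathcal E_U$ is submodular, and that
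$$\mathcal E_U(t\Sigma)-\mathcal E_U(\Sigma)\le\tfrac d2\log t\qquad(t\ge1).\tag{12}$$
With integer parts taken coordinatewise, we also have
$$\big|\mathcal E_U(r^2\Sigma(A))-\mathsf H(\lfloor AU/r\rfloor)-d\log r+\log|\det A|\big|\le C.\tag{13}$$
Indeed, a linear change of variables reduces (13) to $A=I$, $r=1$. In that case both $\mathsf H(\lfloor U\rfloor\mid U+\mathcal N)$ and the differential entropy of $U+\mathcal N$ given $\lfloor U\rfloor$ are bounded.

Increase $T_0$ so that $\rho^{T_0}\le1/2$, and fix $T\ge T_0$. Set
$$R=(\chi+4dL)T,\qquad m(x)=\min(|x|^2,R),\qquad\Phi_U(\Sigma)=\frac1{\tau_0}\int_0^{\tau_0}\mathcal E_U(e^{-2\tau}\Sigma)\,d\tau.$$

**Lemma 4.5.** *One can choose $\tau_0=\tau_0(T)$ so that, for small $\lambda$, every good $T$-block and all $x,U$,*
$$\mathbb E\Phi_U(\Sigma_G(x))\ge\Phi_U(e^{\chi T}I)-1-\tfrac d2m(x).$$

*Proof.* For $|x|^2\ge R$ this follows from (2) and (12). Suppose it fails along a sequence with $\tau_0\to\infty$, $\lambda\to0$ and $|x|^2\le R$. By (12), a subsequence of the functions $\Phi_U-\Phi_U(I)$ converges locally uniformly to a submodular function $\Psi$.

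The difference $\mathcal E_U(e^{-2\tau}\Sigma)-\mathcal E_U(e^{-2\tau}I)$ is bounded uniformly in $\tau$ and $U$. Shifting the interval of integration therefore shows that $\Psi(t\Sigma)=\Psi(\Sigma)+\Psi(tI)$. So $\Psi(tI)=a\log t$ for some $a\in[0,d/2]$, and either $\Psi=0$ or $\Psi/a\in\mathcal C$.

By Lemma 4.1(a), the failed inequality gives $\mathbb E\Psi(\Sigma_T(x))\le a\chi T-1-\frac d2|x|^2$ in the limit. This contradicts Proposition 4.4. ∎

We shall condition on rare events, so the next lemma allows the block to depend on its starting point.

**Lemma 4.6.** *Let $\pi$ be the law of a $T$-block. Let $(X,G)$ have any joint law such that $X$ and $G(X)$ are square integrable and*
$$\iota=\mathrm{KL}\big(\mathscr L(X,G)\mid\mathscr L(X)\otimes\pi\big)<\infty.$$
*If the block is good, $\lambda$ is small and $r\le r_0(T)$, then*
$$\Phi_{G(X)}(r^2I)\ge\Phi_X(e^{\chi T}r^2I)-C(1+\mathbb Em(X))-C_T\iota.$$
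*For other blocks this holds with a further $C_T$ subtracted.*

*Proof.* Fix $\tau\in[0,\tau_0]$ and put $r'=e^{-\tau}r$. Let $Q$ be the grid cube of side $e^{2LT}r$ containing $X$, and let $x_Q$ be its centre. Set
$$A=DG(x_Q),\qquad J=\lfloor G(X)/r'\rfloor,\qquad J'=\lfloor A(X-x_Q)/r'\rfloor.$$
We estimate both terms of $\mathsf H(J)=\mathsf I(G;J)+\mathsf H(J\mid G)$, first for a good block.

Let $f(G,y)=\log\det D(G^{-1})(y)-m(G^{-1}y)$. Since $e^{-m(x)}\le e^{-|x|^2}+e^{-R}$, Lemma 4.3 and (2) give $\int e^{f(G,y)}\pi(dG)\le C$ for all $y$. The Donsker–Varadhan inequality yields
$$\mathsf I(G;J)+\iota\ge\mathrm{KL}\big(\mathscr L(G,J)\mid\pi\otimes\mathscr L(J)\big)\ge\mathbb Ef(G,r'J)-C.$$
By uniform continuity, for small $r_0$ this implies
$$\mathsf I(G;J)\ge-\mathbb E\log\det A-\mathbb Em(X)-\iota-C.\tag{14}$$

Given $(G,J)$, there are at most $C$ possible cubes $Q$, by (2). For small $r_0$, the error in linearizing $G$ on $Q$ is at most $r'$. Thus, given $(G,Q,J)$, there are at most $C$ possible values of $J'$. Also $\mathsf I(Q;G)\le\iota$. Therefore
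$$\mathsf H(J\mid G)\ge\mathsf H(Q)+\mathsf H(J'\mid Q,G)-\iota-C.\tag{15}$$

Next we compare $\mathsf H(J'\mid Q,G)-\mathbb E\log\det A$ with its value under $\mathscr L(X)\otimes\pi$. By Pinsker's inequality, the two joint laws differ by at most $\sqrt\iota$ in total variation. The variable $J'$ lies in a fixed set of size $n_T$. Average its conditional law given $(Q,G)$ with the uniform law on this set, and call the result $q$.

Then $0\le-\log q\le\log(2n_T)$ and $\mathbb E[-\log q(J')]\le\mathsf H(J'\mid Q,G)+\log2$. Under the product law, the expectation of $-\log q(J')$ is at least the conditional entropy of $J'$. Moreover $|\log\det A|\le C_T$. So passing to the product law costs at most $\log2+C_T\sqrt\iota\le C+C_T\iota$.

Under the product law, (13) applies conditionally on $(Q,G)$. Write $X_Q$ for $X$ conditioned on $Q$. Combining (13), (14) and (15) gives
$$\mathcal E_{G(X)}(r'^2I)\ge\mathsf H(Q)+\sum_Q\mathbb P(Q)\int\mathcal E_{X_Q}\big(r'^2\Sigma_G(x_Q)\big)\pi(dG)-\mathbb Em(X)-C-C_T\iota.$$
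Average over $\tau$ and apply Lemma 4.5 to each $X_Q/r$. The claim follows because $m(x_Q)\le m(X)+1$ and
$$\Phi_X\le\mathsf H(Q)+\sum_Q\mathbb P(Q)\Phi_{X_Q}.$$

For an arbitrary block, (15) still holds. With (13) it gives $\Phi_{G(X)}(r^2I)\ge\mathsf H(Q)+d\log r-\iota-C_T$. On the other hand, $\Phi_X(e^{\chi T}r^2I)\le\mathsf H(Q)+d\log r+C_T$. ∎

**Proposition 4.7.** *There is $C_1$, independent of $T\ge T_0$, such that the following holds for small $\lambda$. Let $X_N$ be the image of $x$ under $N$ consecutive $T$-blocks with total defect $\mathcal D$. Put $r=e^{-\chi TN/2}$, and call a grid cube of side $r$ heavy if it contains $X_N$ with probability greater than $r^de^{C_1N+C_T\mathcal D}$. Then*
$$\mathbb P(X_N\text{ lies in a heavy cube})\le C(1+|x|^2)e^{-N/C_T}.$$

*Proof.* Assume that this event has probability $e^{-\kappa}>0$, and let $\mathbb Q$ be $\mathbb P$ conditioned on it. Write $X_0=x$ and $X_n=G_n(X_{n-1})$. Let $\iota_n$ be the relative entropy in Lemma 4.6 for the pair $(X_{n-1},G_n)$ under $\mathbb Q$. The chain rule and convexity give $\sum_n\iota_n\le\mathrm{KL}(\mathbb Q\mid\mathbb P)=\kappa$.

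If $G_n$ has defect $\mathcal D_n$, then (4) implies
$$\mathbb E\big(R+|G_n(y)|^2\big)\le(R+|y|^2)\exp\Big(\frac{C(1+\mathcal D_n)-m(y)/4}R\Big).$$
Iterating, we get
$$\mathbb E\exp\Big(\frac1{4R}\sum_{n<N}m(X_n)\Big)\le(1+|x|^2)e^{C(N+\mathcal D)/R}.$$
By the Donsker–Varadhan inequality,
$$\sum_{n<N}\mathbb E_{\mathbb Q}m(X_n)\le C(N+\mathcal D)+4R\big(\kappa+\log(1+|x|^2)\big).$$

Apply Lemma 4.6 under $\mathbb Q$ at the scales $r_n=r_0e^{-\chi Tn/2}$, where we may take $r_0\le1$. The inequalities telescope, and $\Phi_{X_0}(r_0^2I)\ge-C_T$. Hence, under $\mathbb Q$,
$$\mathcal E_{X_N}(r^2I)\ge\Phi_{X_N}(r_N^2I)\ge-C'N-C_T'\big(1+\mathcal D+\kappa+\log(1+|x|^2)\big).$$
The constants $C',C_T'$ do not depend on the conditioning event. Define heavy cubes with $C_1=C'+1$ and $C_T=C_T'$. There are at most $r^{-d}e^{-C_1N-C_T'\mathcal D}$ of them, so (13) bounds the left side by $C-C_1N-C_T'\mathcal D$. Comparing the two bounds gives $N\le C_T(1+\kappa+\log(1+|x|^2))$, as required. ∎

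### 4.4. Decay in a Sobolev norm

For $0<s\le1/2$ and bounded Lipschitz $v$, define
$$e_v(y)=\int_{|z|<1}\frac{|v(y+z)-v(y)|^2}{|z|^{d+2s}}\,dz,$$
$$|v|_0=\inf_{a\in\mathbb R}\|(v-a)^2\|_*^{1/2},\qquad|v|_1=\|e_v\|_*^{1/2},\qquad\|v\|=|v|_0+|v|_1.$$

**Lemma 4.8.** *For any $T$-block, let $\kappa(x)$ be the supremum of $\mathbb E\langle p,\Sigma_G(y)p\rangle^{-s}$ over $|p|=1$ and $y\in B(x,3)$. Then*
$$\int_{B(x,1)}e_{Pv}\le C\kappa(x)\int_{B(x,3)}Pe_v+C_{T,s}\int_{B(x,3)}P(v^2),$$
*where $C$ depends on neither $T$ nor $s$.*

*Proof.* By Plancherel's theorem and a change of variables,
$$[f]_A^2:=|\det A|\iint\frac{|f(y)-f(y')|^2}{|A(y-y')|^{d+2s}}\,dy\,dy'=c_{d,s}\int|A^{-\top}p|^{2s}|\hat f(p)|^2dp.$$
Let $f$ and $A$ be random, possibly dependent. Cauchy–Schwarz at each frequency gives
$$[\mathbb Ef]_I^2\le\sup_{|p|=1}\mathbb E|A^{-\top}p|^{-2s}\cdot\mathbb E[f]_A^2.\tag{16}$$

Take a Lipschitz partition of unity $(\psi_i)$ on $B(x,2)$, with $\psi_i$ supported in $B(x_i,\epsilon)$. Arrange that the balls $B_i=B(x_i,2\epsilon)$ lie in $B(x,3)$ and have overlap bounded in terms of $d$. Then
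$$\int_{B(x,1)}e_{Pv}\le C\sum_i[\psi_iPv]_I^2.$$

Apply (16) with $f=\psi_i\cdot(v\circ G)$ and $A=DG(x_i)$. Choose $\epsilon=\epsilon(T)$ so small that, for $y,y'\in B_i$,
$$|G(y)-G(y')|\le2|A(y-y')|<1,\qquad\det A\le2\det DG(y').$$
In $[f]_A^2$, the pairs outside $B_i\times B_i$ and the increments of $\psi_i$ contribute at most $C_{T,s}\int_{B_i}(v\circ G)^2$. The substitution $z=G(y')-G(y)$ bounds the remainder by $C\int_{B_i}e_v\circ G$. Take expectations and sum over $i$. ∎

**Proposition 4.9.** *There are $s,c_1,C>0$ such that, for small $\lambda$ and any $n$ consecutive epochs with defect $\mathcal D$,*
$$\|P_1\cdots P_nv\|\le Ce^{-c_1n+C\mathcal D}\|v\|.$$

*Proof. Step 1: the strong seminorm.* Let $T=n^2$ with $n\ge T_0$, and let $\mathbf h\in\mathcal B_*$. By (6), $\log\langle p,\Sigma_T(x)p\rangle$ is a sum of $n$ increments, each bounded by $2Ln$. By Proposition 4.4, their conditional means are at least $\chi n-|\varphi_{jn}(x)|^2$.

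The martingale part has variance at most $Cn^3$. The sum of the squared positions has mean at most $Cn(1+|x|^2)$. Hence
$$\mathbb P\big(\log\langle p,\Sigma_T(x)p\rangle\le\chi T/2\big)\le C(1+|x|^2)/n.\tag{17}$$
By Lemma 4.1(a), the same bound, with a larger $C$, holds for good blocks when $x$ is in a fixed ball and $\lambda$ is small.

Take $s=k/T$, so that $\kappa\le e^{4Lk}$ everywhere. For good blocks, Lemmas 4.3 and 4.8 give
$$|Pv|_1^2\le C_2\sup_x\Big(\kappa(x)\frac{1+\rho^T|x|}{1+|x|}\Big)|v|_1^2+C_{T,s}|v|_0^2.$$
Choose $k$ with $C_2e^{-k\chi/2}\le1/8$, and then $R'$ with $C_2e^{4Lk}/R'\le1/8$. For large $T$ the coefficient of $|v|_1^2$ is at most $1/4$: use (17) for $|x|\le R'$ and the smallness of $\rho^T$ elsewhere. Fix such $T$ and $s$. We have shown that
$$|Pv|_1\le\tfrac12|v|_1+C_3|v|_0.\tag{18}$$

*Step 2: the weak seminorm.* Let $\epsilon>0$. We claim that for every large $T'$ and small $\lambda$, good $T'$-blocks satisfy
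$$|Pv|_0\le C\epsilon\|v\|.\tag{19}$$
We may assume $\|v\|\le1$ and $\|v^2\|_*\le2$. Let $v_\eta$ be a mollification of $v$ at scale $\eta<1$. Then $(v-v_\eta)^2\le C\eta^{2s}e_v$. By Lemma 4.3, we can fix $\eta$, independently of $T'$, so that $|P(v-v_\eta)|_0\le\epsilon$.

We have $|v_\eta|+|\nabla v_\eta|\le C_\eta(1+|x|)^{1/2}$. It suffices to show
$$|Pv_\eta(x)-Pv_\eta(0)|\le\epsilon(1+|x|)^{1/2}.$$
For large $T'$ this follows from (4) outside a ball that does not depend on $T'$. Suppose it fails inside the ball along a sequence $\lambda\to0$. Lemma 4.1(a), the Arzelà–Ascoli theorem and (4) allow us to pass to the limit. For large $T'$ this contradicts Lemma 4.2(c).

*Step 3: iteration.* Let $v_j$ result from applying to $v$ the operators of the last $j$ among $l$ consecutive good $T$-blocks. For small $\lambda$, Lemma 4.3 gives $|v_j|_0\le C\|v\|$ for $j\le l$. By (19), $|v_j|_0\le C\epsilon\|v\|$ for $j_0(\epsilon)\le j\le l$. Iterating (18) gives
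$$\|v_l\|\le C(1+C_3)\big(\epsilon+2^{j_0(\epsilon)-l}\big)\|v\|.$$
Choose $\epsilon$ and then $l$ to make this at most $\|v\|/2$. Thus every good $lT$-block halves the seminorm.

For an arbitrary epoch, (2) and (4) give $\int_{B(x,3)}P_jf\le C\sqrt{\beta_j}(1+|x|)\|f\|_*$. Lemma 4.8 then yields $\|P_jv\|\le C\beta_j\|v\|$. Divide the $n$ epochs into groups of length $lT$ and a remainder. At most $\mathcal D$ groups contain a bad epoch. Multiplying the bounds proves the proposition. ∎

### 4.5. Proofs of the theorems

*Proof of Theorem 3.1.* Put $\alpha=\chi/(8L)$. Since $C_1$ and $c_1$ do not depend on $T$, we can fix $T\ge T_0$ with
$$c_1\alpha T\ge C_1+d+3.$$
Write $n=NT+n'$, where $N=\lfloor n/((1+\alpha)T)\rfloor$. Then $\alpha NT\le n'\le\alpha NT+C_T$.

Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $v=P_{NT+1}\cdots P_nf$. Its Lipschitz constant is at most $e^{2Ln'}$. By Proposition 4.9, there is $a\in[-1,1]$ with
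$$\|(v-a)^2\|_*^{1/2}\le Ce^{-c_1n'+C\mathcal D}.$$

Take $X_N$ and $r$ from Proposition 4.7. Discard the heavy cubes and the event $|X_N|>e^N$. On each remaining cube, compare $|v-a|$ with its Lebesgue average. This gives
$$\begin{aligned}\mathbb E|v(X_N)-a|\le{}&C(1+|x|^2)e^{-N/C_T}+C(1+|x|^2+\mathcal D)e^{-2N}\\&+Cre^{2Ln'}+Ce^{(C_1+d+1)N-c_1n'+C_T\mathcal D}.\end{aligned}$$
The third term is at most $C_Te^{-\chi TN/4}$, and the fourth is at most $Ce^{-2N+C_T\mathcal D}$. If $\mathcal D\le\varepsilon n$ with $\varepsilon$ small, the total is at most $C(1+|x|^2)e^{-2cn}$. The number $a$ does not depend on $x$, so the theorem holds for bounded Lipschitz test functions.

For a general $1$-Lipschitz $f$ with $f(0)=0$, truncate at height $e^{cn}$. By (4), the truncation error is at most $C(1+|x|^2+n)e^{-cn}$. Decrease $c$ and apply Kantorovich duality. ∎

*Proof of Theorem 2.1.* If $b(Y_0)\le K$, all epochs are good. In the ergodic case take $K=2\mathbb Eb(Y_0)+2$, and put
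$$\tilde\beta_i=n_\lambda^{-1}\sum_{t=i}^{i+2n_\lambda-1}b(Y_t).$$
Then $\beta_j\le\tilde\beta_i$ for every $i$ in epoch $j-1$. Let $\mathcal D_n$ be the defect of epochs $-n+1,\dots,0$. Birkhoff's theorem gives
$$\limsup_n\mathcal D_n/n\le\mathbb E\big[\tilde\beta_01_{\tilde\beta_0>K}\big]\quad\text{a.s.}\tag{20}$$
As $\lambda\to0$, $\tilde\beta_0\to2\mathbb Eb(Y_0)$ in $L^1$, so the right side tends to zero. For small $\lambda$, Theorem 3.1 therefore applies to these epochs for all $n\ge n_0(Y)$.

Consider a recursion started at any time before $-nn_\lambda$. Given the environment, its position at time $-nn_\lambda$ is independent of the later maps. By (4) and (20), this position has conditional second moment at most $C_\lambda(Y)(1+|\theta_0|^2)(1+n)$.

Integrate Theorem 3.1 over two such positions. The conditional laws of $\theta^{(t)}$ form a Cauchy sequence in $W_1$, at rate $e^{-c\lambda t}$, and their limit does not depend on $\theta_0$. The bounds are uniform in the frozen states of $S$. Averaging over those states proves (b).

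If $b(Y_0)\le K$, all constants are deterministic and uniform in $\lambda$, so averaging over $Y$ proves (c). In general, (b) gives weak convergence to $\mu_\lambda=\mathbb E\mu_\lambda^Y$. By (4), $\sup_t\mathbb E|\theta_t|^2<\infty$, which yields (a). ∎

*Proof of Theorem 2.2.* Fix $T\ge T_0$ with $2(C_1+1)/(\chi T)\le\eta$, and put $r_N=e^{-\chi TN/2}$. Let $\mu$ be the limit law given the environment. By (20), for small $\lambda$ we almost surely have $C_T\mathcal D_{NT}\le N$ for all large $N$.

Integrate Proposition 4.7 over the position $NT$ epochs before time $0$. This gives $\mu=\mu'+\mu''$, where $\mu'$ assigns at most $r_N^{d-\eta}$ to each grid cube of side $r_N$, and $\mu''$ has mass at most $C_\lambda(Y)Ne^{-N/C_T}$.

The cubes with $\mu(Q)>2r_N^{d-\eta}$ have total mass at most $2\mu''(\mathbb R^d)$. By the Borel–Cantelli lemma, $\mu$-a.e. point lies in only finitely many of them. As $r_{N+1}/r_N$ is constant, the mass distribution principle shows that $\mu$ vanishes on sets of dimension less than $d-\eta$. Average over the environment. ∎

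## 5. Examples

### 5.1. Langevin and momentum methods with random signs

Let $H(\theta,y)=\kappa\theta+F(\theta,y)$, where $\kappa>0$. Suppose that $DF$ is bounded and uniformly continuous in $\theta$, uniformly in $y$. Suppose also that $Y$ is ergodic and $\mathbb E\sup_\theta|F(\theta,Y_0)|^2<\infty$.

This covers the nonlinear regression model of [1] for bounded features and labels, when the activations are bounded together with three derivatives. A square integrable gradient error depending only on $Y_t$ may be added. Both main theorems hold for every centred i.i.d. noise with finite invertible covariance, such as uniform noise on $\{-1,1\}^d$.

With the same $F$ and any friction $\gamma>0$, consider the momentum scheme
$$q_{t+1}=q_t+\lambda v_t,\qquad v_{t+1}=v_t-\lambda\big(\gamma v_t+\kappa q_t+F(q_t,Y_t)\big)+\sqrt\lambda Z_t,$$
where $Z$ is such a noise. Now $\Gamma$ has only half the full rank. Assumption 3 holds with
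$$M=\begin{pmatrix}0&-I\\\kappa I&\gamma I\end{pmatrix}.$$
The eigenvalues of $M$ have positive real parts, so Assumption 1 holds after a linear change of coordinates. Thus random signs added to the velocity give a unique limiting law for small $\lambda$, and this law has nearly full dimension in phase space.

### 5.2. No injected noise

Let the data $Z$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Let $\zeta(Z_t)$ be centred with invertible $\Gamma$. Suppose that $U(\theta,z)-\kappa|\theta|^2$ has bounded derivatives of orders one to three in $\theta$, for some $\kappa>0$.

Stochastic gradient descent with learning rate $\eta$ on the loss $\eta U(\theta,z)-\langle\theta,\zeta(z)\rangle$ is exactly (1) with $\lambda=\eta^2$. For small $\eta$, its law converges exponentially fast to a unique limit, although the data are its only source of randomness. Our theorems do not cover fluctuations of order $\sqrt\lambda$ that depend on $\theta$.

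### 5.3. Two hypotheses that cannot be dropped

*Regularity of $H$.* Take $d=1$, $H(\theta)=\lfloor\theta\rfloor$ and random signs as noise. The assumptions of [1] on $H$ hold. If $\lambda=k^{-2}$ for an integer $k$, then $\theta_t\in\theta_0+\lambda\mathbb Z$ for all $t$. So there is no common limiting law, even for arbitrarily small $\lambda$.

*Independence of $Y$ and $Z$.* The hidden Markov component may drive both the update and the noise, but an arbitrary stationary stream may not depend on the noise. Let $0<\lambda<1$, let $Z$ be i.i.d. standard Gaussian, and take $\zeta(z)=z$. Let $Y$ be the stationary solution of
$$Y_{t+1}=(1-\lambda)Y_t+\sqrt\lambda Z_t,$$
and put $H(\theta,y)=\theta-2\tanh(\theta-y)$. Assumptions 1–3 hold with constant $b$, and $Z_t$ is independent of the data up to time $t$.

The difference $u_t=\theta_t-Y_t$ satisfies $u_{t+1}=u_t-\lambda(u_t-2\tanh u_t)$. It converges to $u_*\operatorname{sign}(u_0)$, where $u_*>0$ solves $u_*=2\tanh u_*$. Hence
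$$\mathbb E\theta_t\to u_*\big(2\mathbb P(Y_0<\theta_0)-1\big),$$
which depends on $\theta_0$.

## References

1. M. Rásonyi, K. Tikosi. On the stability of the stochastic gradient Langevin algorithm with dependent data stream. arXiv:2105.01422.
2. M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
3. A. Lovas, M. Rásonyi. Markov chains in random environment with applications in queueing theory and machine learning. arXiv:1911.04377.
4. B. Gerencsér, M. Rásonyi. Invariant measures for multidimensional fractional stochastic volatility models. *Stoch. PDE Anal. Comp.* 10, 2022.
5. L.-J. Huang, M. B. Majka, J. Wang. Strict Kantorovich contractions for Markov chains and Euler schemes with general noise. arXiv:2109.00694.
6. J. C. Mattingly, A. M. Stuart, M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.
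7. J. DeWitt, D. Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.
8. J. Bedrossian, P. Flynn, S. Punshon-Smith. Negative regularity mixing for random volume preserving diffeomorphisms. arXiv:2410.19251.
9. J. DeWitt, D. Dolgopyat, Z. Zhang. Ergodicity of (co)expanding on average random dynamical systems. arXiv:2605.21199.
10. T. Bénard, Z. Zhang. Rigidity and equidistribution of random walks by diffeomorphisms near the conservative regime. arXiv:2605.27008.
11. J. Bourgain, A. Furman, E. Lindenstrauss, S. Mozes. Stationary measures and equidistribution for orbits of nonabelian semigroups on the torus. *J. Amer. Math. Soc.* 24, 2011.
12. M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.
13. T. Bénard, W. He. Multislicing and effective equidistribution for random walks on some homogeneous spaces. Preprint, 2024.
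14. H. Furstenberg, Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.* 46, 1983.
15. P. H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields* 81, 1989.
16. G. Keller, C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28, 1999.
17. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
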